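# Pointwise Hessian rank and cutting-plane approximation: sharp exponents and the boundary obstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f=g-h$ be a difference of convex (DC) decomposition on a fixed convex body $X\subset\mathbb R^n$, with $g$ of class $C^2$. The known bound on the number of gradient cuts at tolerance $\epsilon$ is $O(\epsilon^{-d/2})$, where $d$ is the dimension of the span of the Hessian ranges of $g$. We determine how far $d$ can be replaced by the largest pointwise Hessian rank $r$, for $1\le r<n$. On polytopes, uniform approximation takes $\Theta(\epsilon^{-r/2})$ cuts. On general convex bodies this fails, and the sharp worst-case exponent is $\max\{r/2,(n+r-2)/4\}$. The extremal examples are on the Euclidean ball. Their lower bound holds for every DC decomposition of the objective and every run of the adaptive global method. For rank-one functions of class $C^s$ on the ball, with $n\ge4$ and integer $s\ge2$, the sharp exponent is $\max\{1/2,(n-1)/(2s)\}$. For polynomial $g$, we show that $r=d$.

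## 1 Introduction

A global method for minimizing $f=g-h$ over a convex body $X\subset\mathbb R^n$ replaces $g$ by a maximum of gradient cuts
$$\ell_x(y)=g(x)+\langle\nabla g(x),y-x\rangle .$$
The *adaptive method* of Pirani and Ulus [2] minimizes this model minus $h$ globally. It stops if the model error at the minimizer is at most $\epsilon$, and otherwise adds the cut at that point. For $C^2$ functions $g$, Pirani [1] bounds the number of subproblems by $O(\epsilon^{-d_X(g)/2})$. We compare his dimension $d_X(g)$ with its pointwise counterpart:
$$d_X(g)=\dim\operatorname{span}\bigcup_{x\in X}\operatorname{range}\nabla^2g(x),\qquad r_X(g)=\max_{x\in X}\operatorname{rank}\nabla^2g(x).$$
The two agree for quadratics, the case in which sharpness is proved in [1]. When the Hessian range rotates, one can have $r_X(g)=1$ and $d_X(g)=n$.

Our main result is that, for $1\le r<n$, the worst-case exponent over convex bodies and $C^2$ convex functions with $r_X(g)\le r$ is
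$$\gamma(n,r)=\max\Big\{\frac r2,\ \frac{n+r-2}{4}\Big\}.\tag{1}$$
The upper bound is $O(\epsilon^{-\gamma(n,r)})$, with an extra logarithm when $r=n-2$. The adaptive method attains it on every convex body if its cuts are moved slightly inward (Theorem 3.2), and on the ball without any change (Theorem 4.2). On a polytope the second term in (1) disappears, and the unchanged method solves $O(\epsilon^{-r/2})$ subproblems (Theorem 4.1).

The second term cannot be removed by choosing another decomposition. On the ball we construct objectives that have a first component of rank at most $r$, yet require $\Omega(\epsilon^{-(n+r-2)/4})$ cuts under every decomposition, smooth or not (Theorem 5.2). These objectives depend on $\epsilon$. A single $C^2$ objective gives the same bound up to logarithms.

In rank one on the ball, we also find how much smoothness removes the obstruction: for $n\ge4$, the exponent $1/2$ holds throughout $C^s$ exactly when $s\ge n-1$ (Theorem 6.1). Finally, the optimal exponent of [1] cannot be improved for uniform approximation of polynomial first components. An analytic first component can lower it from $n/2$ to $1/2$ (Section 7). All counts concern cuts or exactly solved subproblems in fixed dimension.

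The rate $\epsilon^{-n/2}$ goes back to Dudley [3] and Bronshtein and Ivanov [4]. The asymptotic formula for general smooth convex bodies [5] has an integral of the square root of the Gauss curvature as its leading constant, so it gives no smaller exponent on degenerate hypersurfaces. The flats in such hypersurfaces are classical [6]; see [7] for convex hypersurfaces of nonconstant rank. Our packing arguments adapt the Macbeath-region method [8] and the comparison of primal and dual volumes used in [9]. Disjoint caps of a ball are a standard source of entropy lower bounds [3], and Gao and Wellner [10] found a related contrast between balls and polytopes for the entropy of classes of convex functions. The new step here is to count the flats at their deepest points, where they are tangent to the level sets of a barrier.

## 2 Contact sets and barrier geometry

Throughout, $X$ is a convex body, $g$ is $C^2$ near $X$ and convex on $X$, and $0<\epsilon\le1$. The Euclidean unit ball is $\mathbb B$. In Sections 2–4 we assume
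$$r_X(g)\le r,\qquad 1\le r<n,\qquad m:=n-r,\qquad \nabla^2g\preceq I\ \text{ on }X.$$
For a Hessian bound $L$, replace $\epsilon$ by $\epsilon/L$. The symbols $\lesssim$ and $\asymp$ hide constants depending only on $X$, unless stated otherwise.

Put $\beta(y,x)=g(y)-\ell_x(y)$, so that $0\le\beta(y,x)\le\frac12\|y-x\|^2$. Call $x_1,\dots,x_N\in X$ an *$\epsilon$-sequence* if $\beta(x_j,x_i)>\epsilon$ for all $i<j$. These inequalities are strict, so we may always perturb the points into $\operatorname{int}X$. We use three counts.

- $Q_\epsilon(g)$ is the largest length of an $\epsilon$-sequence.
- $U_\epsilon(g)$ is the least number of gradient cuts whose maximum is within $\epsilon$ of $g$ on $X$.
- $P_\epsilon(f)$ is the least $N$ for which there are finite convex functions $\tilde g,\tilde h$ on $X$ with $f=\tilde g-\tilde h$, and affine $\ell_1,\dots,\ell_N\le\tilde g$, such that $\max_i\ell_i-\tilde h\ge\min_Xf-\epsilon$ on $X$.

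Suppose the adaptive method stops after $K$ subproblems. Its $K$ support points form an $\epsilon$-sequence, and its final model is admissible for $P_\epsilon(f)$. Also, the cuts of a maximal $\epsilon$-sequence have uniform error at most $\epsilon$. Hence
$$P_\epsilon(f)\le K\le Q_\epsilon(g),\qquad P_\epsilon(f)\le U_\epsilon(g)\le Q_\epsilon(g).\tag{2}$$

For $x\in\operatorname{int}X$, the *contact set* $F(x)=\{y\in X:\beta(y,x)=0\}$ is compact and convex. We have $\nabla g=\nabla g(x)$ on $F(x)\cap\operatorname{int}X$ by minimality, and on all of $F(x)$ by continuity. Thus all points of $F(x)$ give the same cut, and distinct contact sets are disjoint.

The next lemma is a form of the classical ruling property [6, 7].

**Lemma 2.1.** *Every face of $F(x)$ that meets $\operatorname{int}X$, including $F(x)$ itself, has dimension at least $m$.*

*Proof.* Suppose $y\in\operatorname{int}X$ lies in the relative interior of a face $G$ with $\dim G<m$. Choose an $(r+1)$-dimensional flat $E$ with $E\cap\operatorname{aff}G=\{y\}$. Then $y$ is an extreme point of $F(x)\cap E$. Let $\Sigma$ be a small sphere about $y$ in $E$. Since $y\notin\operatorname{conv}(F(x)\cap\Sigma)$, some affine function $a$ is negative at $y$ and positive on $F(x)\cap\Sigma$.

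For small $\alpha>0$, the function $\beta(\cdot,x)+\alpha a$ is negative at $y$ and positive on $\Sigma$. Each sufficiently small linear perturbation of it therefore has a critical point in $E$ inside $\Sigma$. So the gradient of $g|_E$ maps the ball bounded by $\Sigma$ onto a set with nonempty interior. Its Jacobian has rank at most $r$ everywhere, which contradicts the area formula. ∎

Every convex body has a $\nu$-self-concordant barrier $\Phi$ for some $\nu\ge1$. Write
$$A_z=\nabla^2\Phi(z)\succ0,\qquad \|v\|_z^2=v^\top A_zv,\qquad E_z=\{v:\|v\|_z\le1\},\qquad \kappa=1+3\nu .$$
The barrier tends to infinity at $\partial X$. For $z\in\operatorname{int}X$ and $y\in X$, it has the following properties [11, Chapter 2].

- **(B1)** If $\|v\|_z<1$, then $z+v\in\operatorname{int}X$ and $(1-\|v\|_z)^2A_z\preceq A_{z+v}\preceq(1-\|v\|_z)^{-2}A_z$.
- **(B2)** $|\langle\nabla\Phi(z),v\rangle|\le\sqrt\nu\|v\|_z$ and $\langle\nabla\Phi(z),y-z\rangle\le\nu$.
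- **(B3)** If $\langle\nabla\Phi(z),y-z\rangle\ge0$, then $\|y-z\|_z\le\kappa$.

Let $\delta(z)=\operatorname{dist}(z,\partial X)$, a concave function on $X$. We have
$$\|v\|\lesssim\|v\|_z\le\frac{\kappa\|v\|}{\delta(z)},\qquad \|\nabla\Phi(z)\|\le\frac\nu{\delta(z)},\qquad |\delta(y)-\delta(z)|\le\delta(z)\|y-z\|_z.\tag{3}$$
The first and last inequalities follow from $z+E_z\subset X$ and concavity of $\delta$. The other two follow by applying (B3) and (B2) on $z+\delta(z)\mathbb B$. Let $o$ denote the minimizer of $\Phi$.

**Lemma 2.2.** *If a proper subspace $W$ is orthogonal to $\nabla\Phi(z)$, there is a unit vector $u\perp W$ with $|\langle u,v\rangle|\lesssim\delta(z)\|v\|_z$ for all $v$.*

*Proof.* If $\delta(z)$ exceeds a fixed positive threshold, any unit $u\perp W$ works by (3). Otherwise let the ray from $o$ through $z$ meet $\partial X$ at $b$. By (B1), $\|b-y\|_y\ge1$ for $y\in[o,z]$. Integrating the second derivative of $\Phi$ along this segment gives
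$$\|\nabla\Phi(z)\|\ge\|b-z\|^{-1}-\|b-o\|^{-1}.$$
Concavity of $\delta$ gives $\|b-z\|\lesssim\delta(z)$. Hence $\|\nabla\Phi(z)\|\gtrsim1/\delta(z)$ if the threshold is small. Take $u$ parallel to $\nabla\Phi(z)$ and use (B2). ∎

**Lemma 2.3.** *Let $z\in\operatorname{int}X$, and let $G$ be the face of $F(z)$ containing $z$ in its relative interior. For some $m$-dimensional subspace $W$, the set $G\cap(z+\frac14E_z)$ contains a translate $\Delta$ of $c_0(E_z\cap W)$, where $c_0=1/(4n+4)$.*

*Proof.* Start with the point $z$ and the face $G$. Consider the $\|\cdot\|_z$-ball of radius $c_0$ about the current point, within the affine hull of the current face. If it lies in that face, stop. Otherwise it contains a relative boundary point of the face. Move to that point and to the smaller face having it in its relative interior.

There are at most $n$ moves, so all these balls lie in $z+\frac14E_z\subset\operatorname{int}X$. The last face has dimension at least $m$ by Lemma 2.1. ∎

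For $x\in\operatorname{int}X$, let $z=z(x)$ minimize $\Phi$ on $F(x)$, and take $W$ and $\Delta$ from Lemma 2.3 at $z$. Optimality, (B3) and (3) give
$$W\perp\nabla\Phi(z),\qquad \|x-z\|_z\le\kappa,\qquad \delta(z)\ge\frac{\delta(x)}{1+\kappa}.\tag{4}$$
With $\theta=1/(4\kappa)$, define the disc
$$D(x)=\theta x+(1-\theta)\Delta\ \subset\ F(x)\cap\big(z+\tfrac12E_z\big).$$

**Lemma 2.4.** *If $x,x'\in\operatorname{int}X$ and $\beta(x',x)>\epsilon$, then $\beta(\cdot,x)>\theta\epsilon$ on $D(x')$. Consequently, $\operatorname{dist}(D(x),D(x'))\ge\theta\sqrt\epsilon$.*

*Proof.* The function $\beta(\cdot,x)$ is affine and nonnegative on $F(x')$, which gives the first claim. For $y\in D(x)$ and $y'\in D(x')$, it follows that $\theta\epsilon<\beta(y',x)=\beta(y',y)\le\frac12\|y'-y\|^2$. ∎

## 3 Cutting-plane bounds on convex bodies

Define
$$J(\tau)=1+\int_\tau^1t^{-m/2}\,dt,\qquad R(\epsilon)=\epsilon^{-r/2}J(\sqrt\epsilon).$$
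Then $R(\epsilon)\asymp\epsilon^{-\gamma(n,r)}$ if $m\ne2$, and $R(\epsilon)\asymp\epsilon^{-r/2}\log(2/\epsilon)$ if $m=2$.

**Proposition 3.1 (Packing tangent discs).** *Fix $a>0$ and let $0<\eta\le\tau\le1$. Suppose $D(x_1),\dots,D(x_N)$ are pairwise at least $\theta\eta$ apart and $\delta(z(x_i))\ge a\tau$ for all $i$. Then $N\lesssim\eta^{-r}J(\tau)$, with a constant depending also on $a$.*

*Proof.* Let $\sigma_{m+1}(A)$ be the sum of the principal minors of order $m+1$, and put
$$\omega(z)=\delta(z)\,\sigma_{m+1}(A_z)^{1/2}.$$
For small fixed $c$, the tubes $T_i=D(x_i)+c\eta\mathbb B$ are disjoint. By (3), $T_i\subset z+\frac34E_z$, where $z=z(x_i)$. Hence $\omega\asymp\omega(z)$ on $T_i$, by (B1) and (3).

By (4), Lemma 2.2 applies to the direction space $W$ of $D(x_i)$. The Schur complement formula gives
$$\sigma_{m+1}(A_z)\ge\det(A_z|_{W\oplus\mathbb Ru})=\det(A_z|_W)\min_{w\in W}\|u+w\|_z^2\gtrsim\frac{\det(A_z|_W)}{\delta(z)^2}.$$
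Thus $\operatorname{vol}T_i\gtrsim\eta^r\det(A_z|_W)^{-1/2}\gtrsim\eta^r/\omega(z)$. Summing over the tubes yields
$$N\eta^r\lesssim\int_{\{\delta\ge a\tau/4\}}\omega.\tag{5}$$

The layer $\Lambda_t=\{t\le\delta<2t\}$ has volume $O(t)$. The map $z\mapsto z+t\nabla\Phi(z)$ is injective, and by (3) it sends $\Lambda_t$ into $X+\nu\mathbb B$. Therefore
$$t^{m+1}\int_{\Lambda_t}\sigma_{m+1}(A_z)\,dz\le\int_{\Lambda_t}\det(I+tA_z)\,dz\lesssim1.$$
Cauchy–Schwarz gives $\int_{\Lambda_t}\omega\lesssim t\cdot t^{1/2}\cdot t^{-(m+1)/2}=t^{1-m/2}$. Sum over dyadic $t$ in (5). ∎

For $x\in X$, put
$$x^\circ=(1-\alpha)x+\alpha o,\qquad \alpha=\frac{\sqrt\epsilon}{2\max\{1,\operatorname{diam}X\}}.$$
The *shifted method* is the adaptive method with each cut $\ell_x$, including the first, replaced by $\ell_{x^\circ}$. Its stopping test is unchanged and its model still underestimates $g$, so its output is $\epsilon$-optimal.

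**Theorem 3.2 (General rank bound).** *On every convex body, $U_\epsilon(g)\lesssim R(\epsilon)$. For every continuous convex $h$, the shifted method solves $O(R(\epsilon))$ subproblems.*

*Proof.* Let $e=g-\ell\ge0$ be the error of a cut. Since $2x^\circ-x\in X$,
$$e(x)\le e(x)+e(2x^\circ-x)\le2e(x^\circ)+\|x-x^\circ\|^2\le2e(x^\circ)+\epsilon/4.\tag{6}$$
Consider any process that adds $\ell_{x^\circ}$ only when the model error at $x$ exceeds $\epsilon$. By (6), its support points form an $(\epsilon/4)$-sequence. They also satisfy $\delta(x^\circ)\ge\alpha\delta(o)\gtrsim\sqrt\epsilon$. Apply (4), Lemma 2.4 and Proposition 3.1 with $\eta=\tau=\sqrt\epsilon/2$. The process adds $O(R(\epsilon))$ cuts, which proves both claims. ∎

## 4 Adaptive refinement on polytopes and balls

On these two types of domain the shift is unnecessary. By (2), it suffices to bound $Q_\epsilon(g)$.

**Theorem 4.1 (Polytopes).** *If $X$ is a polytope, then $Q_\epsilon(g)\lesssim\epsilon^{-r/2}$.*

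*Proof.* Write $X=\{\xi_1\ge0,\dots,\xi_M\ge0\}$, where $\xi_i(x)=b_i-\langle a_i,x\rangle$ and $\|a_i\|=1$. Use the barrier $\Phi=-\sum_i\log\xi_i$. Then $\delta=\min_i\xi_i$ and $\|v\|_z^2=\sum_i\langle a_i,v\rangle^2/\xi_i(z)^2$.

Put $\eta=\sqrt\epsilon$. By Lemma 2.4, the tubes $T(x)=D(x)+\frac13\theta\eta\mathbb B$ of an $\epsilon$-sequence are disjoint. Assign to $x$ the *type* $(\tau_1,\dots,\tau_M)$ determined by
$$\tau_i\in\{\eta,2\eta,4\eta,\dots\},\qquad \tau_i\le\max\{\xi_i(z(x)),\eta\}<2\tau_i .$$
Fix a type. Set $\tau=\min_i\tau_i$ and $\Pi=\{v:|\langle a_i,v\rangle|\le\tau_i\text{ for all }i\}$. On every tube of this type $|\xi_i|\le4\tau_i$, so these tubes all lie in one translate of $8\Pi$.

Take one such tube, with its $z$ and $W$. A vector in $\Pi$ violates the feasible system $|\langle a_i,v\rangle|\le\xi_i(z)$ by at most $\eta$. Hoffman's theorem [12] bounds the distance to a nonempty polyhedron by a constant times the largest violation. The constant depends only on the constraint matrix. Hence
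$$\Pi\subset\sqrt M E_z+C\eta\mathbb B.$$

Take $u$ from Lemma 2.2. For $v\in E_z$ we have $|\langle u,v\rangle|\lesssim\delta(z)$, so $\|v-\langle u,v\rangle u\|_z\lesssim1$ by (3). Let $V$ be the $A_z$-orthogonal complement of $W$ in $u^\perp$. Then $\dim V=r-1$ and
$$E_z\subset C\big[(E_z\cap W)+[-\tau,\tau]u+(\mathbb B\cap V)\big].$$
Thus $\Pi$ is covered by $O((\tau/\eta)\eta^{1-r})$ translates of a fixed multiple of $(E_z\cap W)+\eta\mathbb B$. It follows that $\operatorname{vol}\Pi\lesssim\tau\eta^{-r}\operatorname{vol}T(x)$. So $O(\tau\eta^{-r})$ points have this type.

There are $O((1+|\log\tau|)^M)$ types with a given $\tau$. The sum of $\tau(1+|\log\tau|)^M$ over the possible values $\tau=2^j\eta\lesssim1$ is bounded. ∎

**Theorem 4.2 (Balls).** *If $X=\mathbb B$, then $Q_\epsilon(g)\lesssim R(\epsilon)$.*

*Proof.* Put $q(w)=1-\|w\|^2$ and use $\Phi=-\log q$. Here $\nu=1$ and
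$$\|v\|_z^2=\frac{2\|v\|^2}{q(z)}+\frac{4\langle z,v\rangle^2}{q(z)^2}.\tag{7}$$
Fix $x\in\operatorname{int}X$, and set $e=\beta(\cdot,x)$ and $S=\{w\in X:e(w)\le2\epsilon\}$. We first find $T\in[\frac23\sqrt\epsilon,1]$ such that
$$S\subset\{q\le3T\},\qquad \operatorname{vol}S\gtrsim\epsilon^{r/2}T^{m/2}.\tag{8}$$

*Step 1: the depth of $S$.* For $0<\mu\le1$, let $z_\mu$ minimize $e+\mu\Phi$. Put $T_\mu=q(z_\mu)$ and $\lambda_\mu=\mu/T_\mu$. Then $\nabla e(z_\mu)=-2\lambda_\mu z_\mu$, and the gradient inequality reads
$$e(w)\ge e(z_\mu)+\lambda_\mu\big(q(w)-T_\mu+\|w-z_\mu\|^2\big),\tag{9}$$
with equality on $F(z_\mu)$. Taking $w=x$ gives $e(z_\mu)\le\mu$. At $w=(1-\sqrt\mu)x$ we have $e(w)\le\mu/2$ and $q(w)\ge\sqrt\mu$. Hence
$$\lambda_\mu\le\tfrac32\sqrt\mu,\qquad T_\mu\ge\tfrac23\sqrt\mu.\tag{10}$$

Write $z,T,\lambda$ for the values at $\mu=\epsilon$. The inclusion in (8) follows from (9). The set $S$ contains the ball $(1-\sqrt\epsilon)x+\sqrt\epsilon\,\mathbb B$. It also contains the disc $\Delta$ of Lemma 2.3 at $z$, since there $e(w)=e(z)-\epsilon\langle\nabla\Phi(z),w-z\rangle\le\frac54\epsilon$. Let $W$ be the direction space of $\Delta$.

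*Step 2: a nearly tangent disc in $S$.* Take $\mu=(\lambda/15)^2$, so that $\lambda_\mu\le\lambda/10$ by (10). Let $y$ be the point of least norm in $F=F(z_\mu)$, and put $T'=q(y)$. Then $T'\ge T_\mu\gtrsim\lambda$.

For $w\in F$ we have $q(w)\le T'$ and $\|w-y\|^2\le\|w\|^2-\|y\|^2\le T'$. In particular $\|w-z_\mu\|^2\le4T'$. Equality in (9) now gives
$$e\le5\lambda_\mu T'\le\lambda T'/2\quad\text{on }F.$$
On the other hand, (9) at the parameter $\epsilon$ gives $e(y)\ge\lambda(T'-T+\|y-z\|^2)$. Thus $T'\le2T$ and $\|y-z\|\le\sqrt T$, and so $F\subset S$.

Apply Lemma 2.3 at $y$. Its direction space $W'$ is orthogonal to $y$, by minimality of $\|y\|$. By (7), $S$ contains an $m$-dimensional disc parallel to $W'$ of Euclidean radius $\gtrsim\sqrt\lambda$. Every unit vector $b\in W'$ satisfies $|\langle z,b\rangle|\le\sqrt T$.

*Step 3: the volume of $S$.* A convex set containing $n$ segments contains their Minkowski average. It is therefore enough to find $n$ segments in $S$ with a large determinant. Choose an orthonormal basis $v_1,\dots,v_m$ of $W$ with $v_1,\dots,v_{m-1}\perp z$, and put $\phi=|\langle z,v_m\rangle|$. By (7), $\Delta$ contains segments of length $\gtrsim\sqrt T$ along $v_1,\dots,v_{m-1}$.

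If $\phi\le2\sqrt T$, the same holds along $v_m$. Adding $r$ orthogonal segments of length $\sqrt\epsilon$ proves (8).

If $\phi>2\sqrt T$, the segment along $v_m$ has length $\gtrsim T/\phi$. Choose a unit vector $b\in W'$ orthogonal to $v_1,\dots,v_{m-1}$. Pairing with $z$ shows that
$$\|v_m-\langle v_m,b\rangle b\|\ge\phi-\sqrt T\ge\phi/2 .$$
The segments along $v_1,\dots,v_m,b$ therefore span an $(m+1)$-volume
$$\gtrsim T^{(m-1)/2}\,T\sqrt\lambda=T^{m/2}\sqrt\epsilon .$$
Adding $r-1$ orthogonal segments of length $\sqrt\epsilon$ proves (8).

*Step 4: packing.* Let $x_1,\dots,x_N$ be a $6\epsilon$-sequence, with associated sets $S_i$. We claim that the sets $\frac12(x_i+S_i)\subset S_i$ are disjoint. Suppose $i<j$ and $w=\frac12(x_j+w')\in S_i$ with $w'\in S_j$. The affine function $a=\ell_{x_j}-\ell_{x_i}$ satisfies $a(w)\le2\epsilon$ and $a(w')\ge-2\epsilon$. Then $\beta(x_j,x_i)=a(x_j)=2a(w)-a(w')\le6\epsilon$, a contradiction.

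By (8), the number of points with $T\in(t/2,t]$ is $O(\epsilon^{-r/2}t^{1-m/2})$. Summing over dyadic $t$ gives $Q_{6\epsilon}(g)\lesssim R(\epsilon)$. Replace $\epsilon$ by $\epsilon/6$. ∎

**Remark 4.3.** Suppose convexity and the rank bound hold on a convex neighborhood of $X$. That neighborhood contains a polytope containing $X$, so Theorem 4.1 gives $Q_\epsilon(g)=O(\epsilon^{-r/2})$. Any excess over $r/2$ is thus a boundary effect.

## 5 Sharpness for every decomposition

**Proposition 5.1.** *If $r_X(g)=r\ge1$, then $U_\epsilon(g)\ge c_g\epsilon^{-r/2}$ for some $c_g>0$.*

*Proof.* By continuity, the rank $r$ is attained at an interior point. Hence $g$ is strongly convex on some $r$-dimensional disc in $X$. If a cut has error at most $\epsilon$ at two points $x,y$ of this disc, then $\frac12(g(x)+g(y))-g(\frac{x+y}2)\le\epsilon$, so $\|x-y\|=O(\sqrt\epsilon)$. Compare $r$-dimensional volumes. ∎

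**Theorem 5.2 (Boundary obstruction).** *Let $X=\mathbb B$ and $1\le r<n$.*

*(a) For every small $\epsilon$ there are $C^\infty$ convex functions $g,h$, with $r_X(g)\le r$ and $\nabla^2g\preceq I$ on $X$, such that*
$$P_\epsilon(g-h)\gtrsim\epsilon^{-(n+r-2)/4}.$$

*(b) There is one pair $g,h$, of class $C^2$ near $X$ and convex on $X$, with $r_X(g)\le r$, such that for all small $\epsilon$*
$$P_\epsilon(g-h)\gtrsim\epsilon^{-(n+r-2)/4}\log^{-3n}(1/\epsilon).$$

*Proof.* Write $x=(y,w)\in\mathbb R^{r-1}\times\mathbb R^{m+1}$, where $m=n-r$. Choose a smooth concave function $\varrho$ on $\mathbb R^{r-1}$ such that

- $\varrho(y)=\sqrt{1-\|y\|^2}$ for $\|y\|\le\frac12$;
- $\varrho(y)\ge\sqrt{1-\|y\|^2}$ and $\varrho(y)>0$ for $\|y\|\le1$.

To obtain it, multiply the second derivative of the radial profile by a cutoff that decreases from $1$ to $0$ on $[\frac12,\frac34]$. For $r=1$ there is no $y$, and $\varrho=1$.

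Choose a smooth $b\ge0$ supported in $[\frac14,\frac34]$ with $b(\frac12)=1$. Let $\bar b$ be its $1$-periodic extension and let $M=\max|b''|$. Choose a smooth $\psi$ that vanishes on $(-\infty,0]$ and satisfies $\psi''\ge|b''|$. Both $\psi$ and $\psi-b$ are convex and nondecreasing.

For a unit vector $u\in\mathbb R^{m+1}$ and small $t>0$, define
$$a_{u,t}(x)=1+\frac{\langle u,w\rangle-\varrho(y)}{t},\qquad C_{u,t}=\{x\in X:a_{u,t}(x)\ge0\}.$$
The function $a_{u,t}$ is convex, and it is at most $1$ on $X$. On $C_{u,t}$ we have $\varrho-t\le\langle u,w\rangle\le\|w\|\le\varrho$. Therefore
$$\big\|u-w/\|w\|\big\|\le C_0\sqrt t\quad\text{on }C_{u,t},\tag{11}$$
with $C_0$ fixed.

*(a)* Take a $3C_0\sqrt t$-separated set $\mathcal U$ of $\gtrsim t^{-m/2}$ unit vectors. By (11), the sets $C_{u,t}$ with $u\in\mathcal U$ are disjoint. Put
$$g=\frac M2\|y\|^2+t^2\sum_{u\in\mathcal U}\psi(a_{u,t}),\qquad f=t^2\sum_{i=1}^{r-1}\bar b(y_i/t)+t^2\sum_{u\in\mathcal U}b(a_{u,t}).$$
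Both $g$ and $h=g-f$ are convex. With $v=(-\nabla\varrho,u)$,
$$\nabla^2\big[t^2\psi(a_{u,t})\big]=\psi''(a_{u,t})\,vv^\top-t\,\psi'(a_{u,t})\operatorname{diag}(\nabla^2\varrho,0).$$
At each point of $X$, at most one $u$ contributes. So $\nabla^2g$ is bounded on $X$ independently of $t$, and its range lies in $\mathbb R^{r-1}\times\mathbb Ru$. Thus $r_X(g)\le r$.

The function $f$ is nonnegative. It vanishes at the *marked points*
$$(y,\varrho(y)u),\qquad y\in t\mathbb Z^{r-1},\quad\|y\|\le\tfrac12,\quad u\in\mathcal U.$$
These lie in $X$, and their number is $\gtrsim t^{-(r-1)-m/2}=t^{-(n+r-2)/2}$.

Take any decomposition $f=\tilde g-\tilde h$ and any model admissible for $P_\epsilon(f)$. At each marked point, one of its affine functions $\ell$ satisfies $\tilde g-\ell\le\epsilon$. We claim that no $\ell$ can do so at two marked points when $\epsilon<t^2/4$.

Suppose it does so at $x^0\ne x^1$. Put $x^\alpha=(1-\alpha)x^0+\alpha x^1$. Convexity gives $0\le\tilde g-\ell\le\epsilon$ on this segment. So the concave function $\varphi=\ell-\tilde h$ satisfies $f-\epsilon\le\varphi\le f$ there. Let $u$ be the direction belonging to $x^0$, and set
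$$\zeta(\alpha)=\max\big\{\|y^\alpha-y^0\|_\infty/t,\ 1-a_{u,t}(x^\alpha)\big\}.$$
Then $\zeta(0)=0$ and $\zeta(1)\ge1$. Let $\alpha_0$ be the first parameter at which $\zeta=\frac12$. One of the bumps in $f$ then equals $1$, so $f(x^{\alpha_0})\ge t^2$.

Since $\|y^{\alpha_0}-y^0\|=O(t)$, the function $a_{u,t}(x^\alpha)$ is within $O(t)$ of its affine interpolant on $[0,\alpha_0]$. Hence $\zeta(\alpha_0/4)\le\frac18+O(t)\le\frac14$, and $f(x^{\alpha_0/4})=0$. Concavity now gives
$$0\ge\varphi(x^{\alpha_0/4})\ge\tfrac34\varphi(x^0)+\tfrac14\varphi(x^{\alpha_0})\ge\tfrac14t^2-\epsilon>0.$$
This contradiction proves the claim. Divide $g,h$ by a fixed constant to normalize the Hessian, and take $t$ to be a large constant times $\sqrt\epsilon$.

*(b)* Put $t_j=2^{-j}$ for $j\ge j_0$, with $j_0$ large. Choose disjoint caps of radius $\asymp j^{-2}$ on the unit sphere of $\mathbb R^{m+1}$. Inside the concentric cap of half the $j$th radius, take a $3C_0\sqrt{t_j}$-separated set $\mathcal U_j$ of size $\gtrsim(j^{-2}t_j^{-1/2})^m$. By (11), all sets $C_{u,t_j}$ with $u\in\mathcal U_j$ are disjoint. Choose also disjoint intervals $I_j\subset[0,1/(2\sqrt n)]$ of length $\asymp j^{-2}$, with endpoints in $t_j\mathbb Z$. Define
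$$g=\frac M2\|y\|^2+\sum_j\frac{t_j^2}{j}\sum_{u\in\mathcal U_j}\psi(a_{u,t_j}),$$
$$f=\sum_j\frac{t_j^2}{j}\Big[\sum_{i=1}^{r-1}\mathbf 1_{I_j}(y_i)\,\bar b(y_i/t_j)+\sum_{u\in\mathcal U_j}b(a_{u,t_j})\Big].$$
The $j$th terms have $C^2(X)$ norm $O(1/j)$, and their supports in $X$ have bounded overlap. So both series converge in $C^2(X)$, and the sums extend to $C^2$ functions near the ball. As in (a), $g$ and $h=g-f$ are convex on $X$, and $r_X(g)\le r$.

Apply the argument of (a) to the marked points with $u\in\mathcal U_j$ and $y\in(I_j\cap t_j\mathbb Z)^{r-1}$. It gives
$$P_\epsilon(f)\gtrsim j^{-2(n-1)}t_j^{-(n+r-2)/2}\qquad\text{whenever }\epsilon<\frac{t_j^2}{4j}.$$
The largest admissible $j$ satisfies $j\lesssim\log(1/\epsilon)$ and $t_j^2\lesssim j\epsilon$. ∎

**Corollary 5.3 (Sharp exponent).** *Let $X=\mathbb B$ and $1\le r<n$. Take the supremum of $U_\epsilon(g)$, or of $Q_\epsilon(g)$, over $C^2$ convex $g$ with $r_X(g)\le r$ and $\nabla^2g\preceq I$. If $r\ne n-2$, both suprema are $\Theta(\epsilon^{-\gamma(n,r)})$. If $r=n-2$, the same holds up to a factor $\log(2/\epsilon)$.*

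*Proof.* Combine (2), Theorem 4.2, Proposition 5.1 and Theorem 5.2(a). ∎

## 6 Higher smoothness in rank one

**Theorem 6.1 (Smoothness threshold).** *Let $X=\mathbb B$, $n\ge4$, and let $s\ge2$ be an integer. If $g$ is $C^s$ near $X$, convex on $X$, and $r_X(g)\le1$, then*
$$U_\epsilon(g)=O\big(\epsilon^{-\max\{1/2,\,(n-1)/(2s)\}}\big),$$
*with an extra factor $\log(2/\epsilon)$ when $s=n-1$. No smaller exponent holds for all such $g$.*

*Proof.* For sharpness, take $r=1$ in Theorem 5.2(b) and replace the weights $t_j^2/j$ by $t_j^s/j$. The series converge in $C^s(X)$, and
$$U_\epsilon(g)\ge P_\epsilon(f)\gtrsim j^{-2(n-1)}t_j^{-(n-1)/2}\qquad\text{whenever }\epsilon<\frac{t_j^s}{4j}.$$
This forces the exponent $(n-1)/(2s)$. Proposition 5.1 forces $1/2$.

For the upper bound, put $m=n-1$ and $\tau=\epsilon^{1/s}$, and use the barrier in (7). Constants may now depend on $g$. Let $Z$ be the union of the interiors of the $n$-dimensional contact sets. For $x\in X$, let $\rho$ be the largest of $\tau,2\tau,4\tau,\dots$ that does not exceed
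$$\max\big\{\tau,\min\{1,\operatorname{dist}(x,Z)\}\big\}.$$
The Hessian vanishes on the open set $Z$. Taylor's theorem therefore gives $\|\nabla^2g\|\lesssim\rho^{s-2}$ on $X\cap(x+\rho\mathbb B)$. For a small fixed $c\le\frac14$, put
$$\eta=c\sqrt{\epsilon/\rho^{s-2}}\le c\rho,\qquad x'=(1-\eta)x.$$

As long as some $x$ has model error above $\epsilon$, add the cut at $x'$. As in (6), every earlier cut has error above $\epsilon/4$ at $x'$. Also $\beta(\cdot,x')\le\epsilon/4$ on $x'+\eta\mathbb B\subset X$. By convexity, $\beta(\cdot,x')\le\theta\epsilon/4$ on $D(x')+\theta\eta\mathbb B$. The first claim of Lemma 2.4 then shows that discs with the same $\rho$ are at least $\theta\eta$ apart. We show that there are $O(\rho^{1-m/2}/\eta)$ of them.

Call $1-\operatorname{dist}(0,F(y))=\delta(z(y))$ the *height* of $y$. Proposition 3.1 gives the required bound for points $x'$ of height at least $c\rho$. Every $x'$ has height at least $\eta$, so this settles the case $\rho=\tau$.

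For each remaining point, $\operatorname{dist}(x,Z)\ge\rho$. The segment from $x'$ to $(1-\rho/2)x$ therefore avoids $\overline Z$. By Lemma 2.1, the contact set of each point of this segment is a whole hyperplane section of $\mathbb B$. These sections vary continuously, since any limit of them lies in the contact set of the limiting point. The height starts below $c\rho$ and ends at or above $\rho/2$. Call the first section of height $c\rho$ the *parent* of $x'$.

Each section up to the parent cuts off a cap not containing the origin. Two such caps have equal or disjoint bases, so they are nested or have disjoint interiors. Both alternatives are closed conditions, and they exclude each other. The alternative therefore cannot change as one cap moves continuously through such sections. In particular, the cap of $x'$ is nested with that of its parent. Moving back from the parent shows that it is also nested with the cap of any other point having the same parent.

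Distinct parents have equal heights, so their caps have disjoint interiors. Thus there are $O(\rho^{-m/2})$ parents. Fix one, and consider its points with heights in $(t/2,t]$. By (7), the disjoint tubes $D(x')+\frac13\theta\eta\mathbb B$ have volume $\gtrsim\eta t^{m/2}$. They lie within distance $t$ of the largest of these points' caps, hence in a set of volume $O(t^{1+m/2})$. So there are $O(t/\eta)$ such points, and $O(\rho/\eta)$ after summing over dyadic $t\le c\rho$. This proves the required bound.

The total number of cuts is therefore
$$\lesssim\sum_\rho\frac{\rho^{1-m/2}}{\eta}\ \asymp\ \epsilon^{-1/2}\sum_{\rho=2^j\tau\le1}\rho^{(s-m)/2}.$$
The cases $s>m$, $s=m$ and $s<m$ give the stated rates. ∎

**Remark 6.2.** We do not determine the sharp exponent when both $r\ge2$ and $s>2$. We also leave open whether the logarithms in the borderline cases are needed, and the exact rate of the unshifted method on general convex bodies.

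## 7 Optimal decompositions and polynomial components

The next argument adapts the proof of the cylinder theorem [6]. Convexity is essential, as the Gordan–Noether examples of polynomials with vanishing Hessian show; see [13].

**Proposition 7.1.** *If a polynomial $g$ is convex on a convex body $X$, then $r_X(g)=d_X(g)$.*

*Proof.* We may assume $0<r=r_X(g)<n$. The Hessian $H$ has rank $r$ on an open ball $O\subset X$. For $x\in O$, consider the face of $F(x)$ having $x$ in its relative interior. Its direction space lies in $\ker H(x)$, and equals it by Lemma 2.1. So for any smooth field $w(x)\in\ker H(x)$,
$$\nabla g(x+tw(x))=\nabla g(x)$$
for small $t$, and hence for all $t$.

Differentiate in $x$, and write $C=Dw(x)$ and $H=H(x)$. We get $H(x+tw)(I+tC)=H$. For small $t$, this gives $H(x+tw)=\sum_j(-t)^jHC^j$. The left side is symmetric and polynomial in $t$. Thus $HC=C^\top H$, and $HC^j=0$ for large $j$. Since $(C^j)^\top HC^j=HC^{2j}$ and $H\succeq0$, the equation $HC^{2j}=0$ implies $HC^j=0$. Hence $HC=0$.

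Apply this to the columns of the orthogonal projector $\Pi(x)$ onto $\ker H(x)$. It gives $(I-\Pi)\partial_i\Pi=0$, and by transposition $\partial_i\Pi\,(I-\Pi)=0$. Differentiating $\Pi^2=\Pi$ gives $\Pi(\partial_i\Pi)\Pi=0$. So $\Pi$ is constant on $O$. The polynomial identity $H(x)\Pi=0$ then holds everywhere, and $d_X(g)=r$. ∎

For $f$ of class $C^2$ near $X$, let $r^\star$ and $d^\star$ be the minima of $r_X(g)$ and $d_X(g)$ over $C^2$ decompositions with components convex on $X$. By [1, Theorem 3.1], a quadratic $g$ attains $d^\star$.

**Corollary 7.2.** *Consider the exponent of $U_\epsilon(g)$ for decompositions of $f$ that do not depend on $\epsilon$.*

*(a) On a polytope, its minimum over $C^2$ decompositions is $r^\star/2$.*

*(b) On any convex body, its minimum over decompositions with polynomial first component is $d^\star/2$.*

*Proof.* The lower bounds follow from Propositions 5.1 and 7.1. Theorem 4.1 gives the upper bound in (a) when $0<r^\star<n$. The remaining upper bounds follow from $Q_\epsilon(g)=O(\epsilon^{-d_X(g)/2})$ [1, Theorem 7.2]. ∎

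**Example 7.3 (The largest possible gap).** Let $X=[-1,1]^n$ with $n\ge2$, and let $p(a)=(a,a^2,\dots,a^n)$. Put
$$\phi(a,x)=\langle p(a),x\rangle-M(a^2+a^{2n}),\qquad g(x)=\max_{a\in\mathbb R}\phi(a,x).$$
Take $M$ so large that $\phi_{aa}\le-1$ on $\mathbb R\times[-2,2]^n$. The maximizer $a(x)$ is then analytic and nonconstant near $X$. The function $g$ is analytic and convex there, and
$$\nabla^2g(x)=\frac{p'(a)p'(a)^\top}{|\phi_{aa}(a,x)|}\qquad\text{at }a=a(x).$$
Thus $r_X(g)=1$. For every unit vector $v$, the polynomial $\langle p'(a),v\rangle$ is nonzero. By compactness, there is $c>0$ with $\max_Xv^\top\nabla^2g\,v\ge4c$ for all unit $v$.

By Weierstrass approximation in $C^2$, choose a polynomial $f$ with $\|\nabla^2f-\nabla^2g+2cI\|\le c$ on $X$. Then $h=g-f$ is convex on $X$, and $\max_Xv^\top\nabla^2f\,v\ge c$ for every unit $v$. Every constant majorant of $\nabla^2f$ is therefore positive definite. Hence $d^\star=n$ and $r^\star=1$.

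For this polynomial objective, uniform approximation of any polynomial first component takes $\Theta(\epsilon^{-n/2})$ cuts. With the analytic component $g$ it takes $\Theta(\epsilon^{-1/2})$ cuts, and the adaptive method solves $O(\epsilon^{-1/2})$ subproblems.
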